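\documentclass[11pt]{article}
\usepackage[margin=23.4mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\tK}{\tilde K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}

\title{Almost Global Convergence of a Barrier Flow for Action-Dependent Multi-Agent LQR under a Sharp Graph Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Action-dependent policies allow agents with partial sensing to realize the centralized optimal gain of a linear quadratic regulation (LQR) problem. Liu, Jing and Wang proved that their projected gradient flow (PGF) converges locally to this gain, under a degree inequality on the graphs and a rank condition on the gain. In this paper we study convergence from arbitrary stabilizing policies. Under their hypotheses, we show that every local minimizer is global and that the PGF converges on an explicit sublevel set. However, both the PGF and its regularized version can fail on open sets of initial policies, however large the slack in the degree inequality. We therefore introduce a barrier built from the graphs alone. If the degree inequality is strict at every partially sensing agent and the barrier weight is below a plant-dependent threshold, then for every stabilizable plant the new flow converges from almost every stabilizing policy, with a cost gap at most proportional to the weight. Under the same rank condition on the gain, the limit is exactly optimal and the convergence is exponential. The graph condition is sharp: whenever it fails, some plant has an open set of stabilizing policies from which no continuous stabilizing path approaches the optimal cost.
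\end{abstract}

\section{Introduction}
For centralized linear quadratic regulation (LQR), gradient methods find the optimal gain from every stabilizing initial gain \cite{fazel,bu}. This guarantee is lost when a sensing graph constrains the gain. The constraint usually excludes the optimum, and the stabilizing gains may form exponentially many components \cite{feng}.

Liu, Jing and Wang \cite{LJW} addressed the first difficulty with action-dependent policies (ADPs), in which an agent also reads the inputs of its parents in an acyclic action dependency graph (ADG) \cite{ding}. Consider $N$ agents, each with $n$ states and $m$ inputs. They showed that ADPs represent almost every gain exactly when
\begin{equation}\label{eq:II}
m\deg_{in,A}(i)+n\deg_{in,S}(i)\ge nN\quad\text{for every agent } i,
\end{equation}
where the in-degrees refer to the ADG and the sensing graph. If the optimal gain also avoids a certain singular set, their projected gradient flow (PGF) converges exponentially to an optimal policy when started sufficiently close to one \cite[Theorem 4]{LJW}. An analogous local result holds with a quadratic penalty on the action gains \cite[Theorem 5]{LJW}. A two-agent example with a disconnected feasible set shows that these statements cannot simply be made global \cite[Remark 3]{LJW}. This leaves the following question.

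\medskip
\textit{On which graphs can a gradient flow over ADPs reach the centralized optimum from almost every stabilizing policy?}
\medskip

If the guarantee is to cover all plants, the answer is that \eqref{eq:II} must be strict at each agent that does not sense the whole state. A new regularizer is also needed.

\subsection{Main contributions}
\begin{itemize}
\item \textbf{Global analysis of the original PGF:} Under \eqref{eq:II}, every local minimizer realizes the centralized optimal gain. If this gain avoids the singular set, the PGF converges exponentially from every policy whose cost is below an explicit level. For generic plants with an injective input matrix, almost every trajectory either converges to an optimal policy or has action gains tending to infinity (see Theorem \ref{thm:pgf}).

\item \textbf{Failure of the existing flows at any slack:} For every prescribed slack in \eqref{eq:II} at the partially sensing agents, we give graphs and an open set of plants on which both flows of \cite{LJW} fail from open sets of initial policies. These plants satisfy all hypotheses of the local theorems (see Theorem \ref{thm:trap}).

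\item \textbf{Almost global convergence under a sharp condition:} Our main result concerns a barrier with a small fixed weight $\mu$. Under the strict inequality, almost every trajectory of its gradient flow converges with cost gap $O(\mu)$. If the optimal gain avoids the singular set, the gap is zero and the convergence is exponential (see Theorem \ref{thm:main}). Without the strict inequality, no method that moves continuously through stabilizing policies can approach the optimal cost from almost every policy for all plants (see Theorem \ref{thm:sharp}).
\end{itemize}

\subsection{Related work}
\begin{itemize}
\item \textbf{Policy optimization with redundant parameters:} The closest work is \cite{LJW}, from which we take the model, the singular set and the representability criterion. We know of no earlier result on convergence to the optimum from distant initial policies in this model. For centralized LQR with the gain written as a product of two unconstrained matrices, almost global convergence is known \cite{oliveira,sontag}. Trajectories are precompact in that setting, which is false in ours. Absence of spurious local minima in full-order LQG control is studied in \cite{zheng}.

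\item \textbf{Landscapes of factorized problems:} Excluding local minima by moving along a fiber is an idea from linear networks \cite{laurent}; see \cite{levin} for general parameterizations. Spurious valleys in factorizations with fixed support are studied in \cite{le}, and local minima at infinity in \cite{josz}. In Theorem \ref{thm:trap} with positive slack, trajectories are trapped although all strict sublevel sets are connected.

\item \textbf{Superharmonic potentials:} Avoiding obstacles through potentials without spurious minima is classical in robotics \cite{kod,connolly}. Superharmonic functions of $\det(M^\top M)$ appear in shrinkage estimation \cite{matsuda}, and identity \eqref{eq:logdet} below is a computation of that kind. Our contribution is to combine these ideas with a global curvature bound for the LQR cost and a boundedness argument for the noncompact fibers.
\end{itemize}

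\subsection{Organization and notation}
\noindent\textbf{Organization:} Section 2 sets up the problem. Section 3 analyzes the flows of \cite{LJW}. Section 4 presents the barrier flow and the sharpness result, and Section 5 concludes. Proofs are in the appendices.

\noindent\textbf{Notation:} We use the Frobenius product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $\Pi_{\mathcal W}$ is the orthogonal projection onto $\mathcal W$. ``Almost every'' refers to Lebesgue measure. A stationary point is \emph{second-order stationary} if its Hessian is positive semidefinite, and a \emph{strict saddle} otherwise. A trajectory converges \emph{exponentially} if $\|\theta(t)-\theta_\infty\|\le ae^{-bt}$, where $a,b>0$ may depend on the trajectory.

\section{Preliminaries and problem formulation}
\subsection{Centralized multi-agent LQR}
The plant is $x(t+1)=Ax(t)+Bu(t)$ with $x\in\mathbb R^{nN}$, $u\in\mathbb R^{mN}$ and $m\le n$. The cost is $\mathbb E\sum_{t\ge0}(x^\top Qx+u^\top Ru)$, and $\Sigma=\mathbb E[x(0)x(0)^\top]$. The data $(A,B,Q,R,\Sigma)$ are \emph{admissible} if $B$ and $R$ are block diagonal, $(A,B)$ is stabilizable, and $Q,R,\Sigma\succ0$. All data below are admissible, and $\sigma=\lambda_{\min}(\Sigma)$.

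Let $\cS$ be the set of gains $\tK$ for which $A_c=A-B\tK$ is Schur stable. For $\tK\in\cS$, define $X,Y,E$ by
\begin{equation}\label{eq:lyap}
X=Q+\tK^\top R\tK+A_c^\top XA_c,\qquad Y=\Sigma+A_cYA_c^\top,\qquad E=R\tK-B^\top XA_c .
\end{equation}
The cost of $u=-\tK x$ is the rational function $J_0(\tK)=\tr(X\Sigma)$. Its minimizer is $\tK_*=(R+B^\top PB)^{-1}B^\top PA$, where $P$ is the stabilizing solution of the Riccati equation. We write $J_*=J_0(\tK_*)$.

\begin{lemma}[\cite{fazel,bu}]\label{lem:lqr}
The sets $\{J_0\le\gamma\}$ are compact subsets of $\cS$, and $\nabla J_0=2EY$. There is a constant $c_0$ such that, on $\cS$,
\begin{equation}\label{eq:PL}
\sigma\lambda_{\min}(R)\|\tK-\tK_*\|^2\le J_0-J_*=\tr\big[(\tK-\tK_*)^\top(R+B^\top PB)(\tK-\tK_*)Y\big]\le c_0\|E\|^2 .
\end{equation}
In particular, $\tK_*$ is the only stationary point of $J_0$.
\end{lemma}

\subsection{Action-dependent policies}
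Agent $i$ senses the states of a set $S_i\ni i$ of agents and reads the inputs of a set $A_i\subseteq\{1,\dots,i-1\}$. Let $\cK$ be the space of block matrices with $K_{ij}=0$ for $j\notin S_i$, and $\cL$ the space of block matrices with $L_{ij}=0$ for $j\notin A_i$. The ADP with parameter $\theta=(L,K)\in\cL\times\cK$ is $u=-Kx+Lu$. Set
\[
T(\theta)=(I-L)^{-1}K,\qquad \cF=T^{-1}(\cS),\qquad J=J_0\circ T,\qquad \cE_*=T^{-1}(\tK_*).
\]
The map $T$ is polynomial because $L$ is nilpotent. Gradients in $\theta$ are taken within $\cL\times\cK$. The two PGFs of \cite{LJW} are
\begin{align}
\dot\theta&=-\nabla J(\theta),\label{eq:pgf}\\
\dot\theta&=-\nabla J_\lambda(\theta),\qquad J_\lambda=J+\tfrac\lambda2\|L\|^2 .\label{eq:pgfl}
\end{align}
Their solutions exist in $\cF$ for all $t\ge0$ \cite[Lemma 4]{LJW}.

Agent $i$ reads $p_i=m|A_i|$ scalar inputs and misses $q_i=n(N-|S_i|)$ scalar states. Let $\cI=\{i:q_i>0\}$, which we assume nonempty. For $i\in\cI$, let $\cY_i(\tK)\in\mathbb R^{p_i\times q_i}$ be the submatrix of $\tK$ with block rows $A_i$ and block columns $S_i^c$. Define the \emph{singular set} and the regular domains by
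\[
S_0=\{\tK:\rank\cY_i(\tK)<q_i\text{ for some }i\in\cI\},\qquad \cS^\circ=\cS\setminus S_0,\qquad \cF^\circ=T^{-1}(\cS^\circ).
\]

\begin{definition}
The graphs satisfy complementary sparsity condition II if $p_i\ge q_i$ for all $i\in\cI$. They satisfy complementary sparsity condition III if $p_i\ge q_i+1$ for all $i\in\cI$.
\end{definition}

Condition II is \eqref{eq:II}. Theorems 4 and 5 of \cite{LJW} assume
\begin{equation}\label{eq:H}
\text{condition II},\qquad \tK_*\notin S_0,\qquad \cK\cap\cS\ne\emptyset. \tag{H}
\end{equation}
Our positive results do not need the last requirement. The next lemma is essentially contained in \cite{LJW}, apart from \eqref{eq:lower}.

\begin{lemma}\label{lem:T}
Let $\tK=T(\theta)$. For a matrix $G$, let $W=(I-L)^{-\top}G$, with block rows $W_i$.

1) $T^{-1}(\tK)=\theta+\ker DT_\theta$, and the adjoint is $DT_\theta^*G=(\Pi_{\cL}(W\tK^\top),\Pi_{\cK}W)$.

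2) If $DT_\theta^*G=0$ and $W_i\ne0$, then $i\in\cI$ and $\rank\cY_i(\tK)<q_i$.

3) Every gain outside $S_0$ is a value of $T$, and $DT$ is surjective on its fiber. For each compact set $\mathcal C$ disjoint from $S_0$, there is $\kappa>0$ such that
\begin{equation}\label{eq:lower}
\|DT_\theta^*G\|\ge\frac{\kappa\|G\|}{1+\|\theta\|}\quad\text{whenever }T(\theta)\in\mathcal C .
\end{equation}

4) Under condition II, $S_0$ and $T^{-1}(S_0)$ are proper algebraic subsets. Hence $\cF^\circ$ is nonempty, open, and of full measure in $\cF$.
\end{lemma}
\begin{proof} See Appendix \ref{app:T}. \end{proof}

\subsection{Tools for gradient flows}
We use two known facts about functions on open subsets of a Euclidean space.
\begin{itemize}
\item[(G1)] If $f$ is $C^1$ and subanalytic near $z$, then $\|\nabla f\|\ge c|f-f(z)|^\alpha$ near $z$ for some $c>0$ and $\alpha\in(0,1)$ \cite{bolte}. A gradient trajectory of an analytic function that has an accumulation point in the domain converges to that point \cite{loj}.
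\item[(G2)] If $f$ is $C^2$ and its gradient flow exists for all $t\ge0$, then the initial points whose trajectories converge to a strict saddle form a null set. The saddles need not be isolated \cite{bah}.
\end{itemize}
The fibers of $T$ may be unbounded, so a bound on $T(\theta(t))$ does not immediately bound $\theta(t)$. The following lemma provides such a bound away from $S_0$.

\begin{lemma}\label{lem:lift}
Let $F:\cS^\circ\to\mathbb R$ be $C^2$ and locally subanalytic. Let $\theta(t)$ be a maximal solution of $\dot\theta=-\nabla(F\circ T)$ such that $T(\theta(t))$ stays in a compact set $\mathcal C\subset\cS^\circ$. Then $\theta(t)$ exists for all $t\ge0$ and converges to a point $\theta_\infty$ with $\nabla F(T(\theta_\infty))=0$. If $F=J_0$ near $T(\theta_\infty)$, then $\theta_\infty\in\cE_*$ and the convergence is exponential.
\end{lemma}
\begin{proof} See Appendix \ref{app:T}. \end{proof}

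\section{Global behavior of the projected gradient flows}
\subsection{Optimization landscape and convergence}
We begin with the unmodified cost and flow.

\begin{theorem}[Global properties of the PGF of $J$]\label{thm:pgf}
Suppose condition II holds.

1) Every local minimizer of $J$ on $\cF$ belongs to $\cE_*$.

2) Suppose $\tK_*\notin S_0$, and let $\gamma_0=\inf_{\cS\cap S_0}J_0\in(0,\infty]$. Then
\[
\gamma_0\ge J_*+\sigma\lambda_{\min}(R)\dist(\tK_*,S_0)^2>J_*,
\]
and every solution of \eqref{eq:pgf} with $J(\theta(0))<\gamma_0$ converges exponentially to a point of $\cE_*$.

3) Fix $R$, and fix $B$ with full column rank. For almost every admissible $(A,Q,\Sigma)$, all stationary points of $J$ outside $\cE_*$ are strict saddles. For such data and almost every $\theta(0)\in\cF$, the solution of \eqref{eq:pgf} either converges exponentially to a point of $\cE_*$ or satisfies $\|L(t)\|\to\infty$.
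\end{theorem}
\begin{proof} See Appendix \ref{app:pgf}. \end{proof}

Statement 2) contains \cite[Theorem 4]{LJW}, since $\{J<\gamma_0\}$ is a neighborhood of the whole set $\cE_*$. Statement 3) shows that, generically, escape to infinity is the only obstacle to almost global convergence.

\subsection{Traps at every slack}
The divergent trajectory in \cite[Example 2]{LJW} occurs on graphs that violate condition II. One might therefore expect that enough extra edges prevent escape, or that the penalty in $J_\lambda$ restores optimality. Both expectations are false.

\begin{theorem}[Failure of both PGFs]\label{thm:trap}
Let $s\ge0$ be an integer, $m=n=1$ and $N=6(s+3)$. There are graphs with $p_i\ge q_i+s$ for all $i\in\cI$, and a nonempty open set of admissible data satisfying \eqref{eq:H}, such that for each of these data the following hold with some $\bar J>J_*$.

1) From a nonempty open set of initial points, the solution of \eqref{eq:pgf} satisfies $J(\theta(t))\to\bar J$ and $\|L(t)\|\ge ct^{1/3}$ with $c>0$.

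2) For every sufficiently small $\lambda>0$, there is a nonempty open set of initial points from which the solution of \eqref{eq:pgfl} satisfies $J(\theta(t))\ge(J_*+\bar J)/2$ for all $t\ge0$.
\end{theorem}
\begin{proof} See Appendix \ref{app:trap}. \end{proof}

\section{Globally optimal policy synthesis}
\subsection{A barrier for the singular set}
By Lemma \ref{lem:lift}, a barrier around $S_0$ restores convergence. The difficulty is that a barrier can create new local minima. We avoid this by making its average curvature very negative wherever it balances a large cost gradient.

Let $\chi=0$ on $[0,1]$, $\chi(s)=140\int_1^s(r-1)^3(2-r)^3dr$ on $[1,2]$, and $\chi=1$ on $[2,\infty)$. Put $h(s)=\chi(s)\log s$. This function is nonnegative and $C^3$, vanishes for $s\le1$, and equals $\log s$ for $s\ge2$. For $\mu>0$ and $\tK\in\cS^\circ$, define
\[
\psi_\mu(\tK)=\sum_{i\in\cI}\log\det\Big(I+\mu\big(\cY_i(\tK)^\top\cY_i(\tK)\big)^{-1}\Big),\qquad F_\mu=J_0+\mu\,h(\psi_\mu).
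\]
The \emph{barrier flow} on $\cF^\circ$ is
\begin{equation}\label{eq:bar}
\dot\theta=-\nabla V_\mu(\theta),\qquad V_\mu=F_\mu\circ T=J+\mu\,h(\psi_\mu\circ T).
\end{equation}

We average curvature with a weight adapted to the closed loop. At a given $\tK\in\cS$, let $C=Y^{-1}$, so that $C\preceq\sigma^{-1}I$. Let $D\in\mathbb R^{mN\times nN}$ have independent centered Gaussian rows with covariance $C$. Put
\[
\Delta_Cf=\mathbb E\,\nabla^2f(\tK)[D,D],\qquad |G|_C^2=\mathbb E\langle G,D\rangle^2=\tr(GCG^\top).
\]

\begin{lemma}[Curvature bounds]\label{lem:curv}
1) There is $c_1>0$, depending only on the data, such that at every point of $\cS$,
\[
J_0-J_*\le c_1|\nabla J_0|_C^2,\qquad \Delta_CJ_0\le c_1\big(1+|\nabla J_0|_C^2\big).
\]

2) Under condition III, $\Delta_C\psi_\mu\le2\nu/(\sigma\mu)$ on $\cS^\circ$, where $\nu=\sum_{i\in\cI}p_iq_i$.
\end{lemma}
\begin{proof} See Appendix \ref{app:curv}. \end{proof}

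Statement 1) holds on all of $\cS$, including near its boundary. This is why one value of $\mu$ will serve for all initial policies.

\begin{proposition}\label{pro:sosp}
Under condition III, there is $c_2>0$ such that for $0<\mu\le1/(2c_1)$, every second-order stationary point of $F_\mu$ satisfies $J_0-J_*\le c_2\mu$.
\end{proposition}
\begin{proof} See Appendix \ref{app:curv}. \end{proof}

\subsection{Convergence of the barrier flow}
We can now state the main result.

\begin{theorem}[Almost global convergence]\label{thm:main}
Suppose condition III holds. For all admissible data there is $\mu_0>0$, independent of the initial policy, such that the following hold for every $\mu\in(0,\mu_0)$.

1) From every $\theta(0)\in\cF^\circ$, the solution of \eqref{eq:bar} exists for all $t\ge0$ and converges to a point $\theta_\infty\in\cF^\circ$.

2) For almost every $\theta(0)\in\cF$, the limit satisfies $J(\theta_\infty)\le J_*+c_2\mu$.

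3) If $\tK_*\notin S_0$, then for almost every $\theta(0)\in\cF$ the solution converges exponentially to a point of $\cE_*$. After a finite time the barrier vanishes along it, so that it solves \eqref{eq:pgf}.
\end{theorem}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

\begin{remark}
In statement 3), the weight stays fixed and causes no bias. Statement 2) also covers plants whose optimal gain is not represented by any ADP. As in \cite{LJW}, the results concern continuous-time flows with exact gradients. We do not bound the time that precedes the exponential phase.
\end{remark}

\subsection{Sharpness of the graph condition}
Condition III is forced by the topology of the problem, whichever continuous method is used.

\begin{theorem}[Necessity of condition III]\label{thm:sharp}
For any sensing graph and ADG, the following are equivalent:

(i) condition III holds;

(ii) for all admissible data and all $\gamma\in(J_*,\infty]$, the set $\{\theta\in\cF:J(\theta)<\gamma\}$ is nonempty and connected;

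(iii) for all admissible data, $J$ has infimum $J_*$ on every connected component of $\cF$.

\noindent Moreover, suppose condition II holds and condition III fails. Then there are data satisfying \eqref{eq:H}, with $B$ of full column rank, and a nonempty open subset of $\cF$ from which no continuous path with nonincreasing cost approaches $J_*$.
\end{theorem}
\begin{proof} See Appendix \ref{app:sharp}. \end{proof}

\begin{remark}
Condition II turns into condition III after adding one sensing edge at each agent with $p_i=q_i>0$. For instance, the six-agent network in \cite[Section 6]{LJW} has $p_i=q_i$ at agents $2,\dots,6$. It thus lies exactly on the borderline, and five more edges bring it under Theorem \ref{thm:main}.
\end{remark}

\section{Conclusion}
Condition II decides whether ADPs represent almost every gain. We showed that its strict form decides whether, for all plants, the optimal cost can be approached continuously from almost every stabilizing policy. Under the strict form, a barrier flow with a small fixed weight is almost globally near-optimal, and it is exact when the optimal gain avoids the singular set. The two earlier flows can fail at any slack. Iteration bounds and versions with sampled gradients remain open.

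\appendix

\section{Proofs of Lemmas \ref{lem:T} and \ref{lem:lift}}\label{app:T}
\begin{proof}[Proof of Lemma \ref{lem:T}]
1) The fiber is given by the affine equation $K+L\tK=\tK$, and
$DT_\theta(\delta L,\delta K)=(I-L)^{-1}(\delta K+\delta L\,\tK)$. Both claims follow.

2) Since $\Pi_{\cK}W=0$, the row $W_i$ is supported on the block columns $S_i^c$, so $i\in\cI$. Then $\Pi_{\cL}(W\tK^\top)=0$ gives $W_i|_{S_i^c}\,\cY_i(\tK)^\top=0$.

3) If $\tK\notin S_0$, each equation $L_i|_{A_i}\cY_i(\tK)=\tK_i|_{S_i^c}$ is solvable, and then $K=(I-L)\tK\in\cK$. By 2), the linear map $W\mapsto(\Pi_{\cL}(W\tK^\top),\Pi_{\cK}W)$ is injective, so $DT_\theta$ is surjective. This map depends continuously on $\tK$ alone. Its smallest singular value is therefore at least some $\kappa>0$ on $\mathcal C$. Now \eqref{eq:lower} follows from $\|G\|\le(1+\|L\|)\|W\|$.

4) The set $S_0$ is the zero set of $\prod_{i\in\cI}\det(\cY_i^\top\cY_i)$, which is a nonzero polynomial under condition II. By 3), its composition with $T$ is also nonzero. Finally, $\cS$ is open and nonempty.
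\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lift}]
Let $v(t)=F(T(\theta(t)))$. Since $\dot v=-\|\dot\theta\|^2$, we have $\|\theta(t)-\theta(0)\|^2\le t\,(v(0)-\min_{\mathcal C}F)$. On bounded time intervals the solution thus stays in a compact subset of $\cF^\circ$, so it is global. Let $v_\infty=\lim v(t)$. We may assume $v(t)>v_\infty$ for all $t$, as otherwise $\theta$ is eventually constant.

Cover $\mathcal C\cap\{F=v_\infty\}$ by finitely many neighborhoods from (G1). For large $t$, this gives $\|\nabla F(T(\theta))\|\ge c(v-v_\infty)^\alpha$ with fixed $c>0$ and $\alpha\in(0,1)$. By \eqref{eq:lower},
\begin{equation}\label{eq:length}
\frac{\|\dot\theta\|}{1+\|\theta\|}=\frac{-\dot v}{(1+\|\theta\|)\,\|DT_\theta^*\nabla F\|}\le\frac{-\dot v}{\kappa c\,(v-v_\infty)^\alpha}.
\end{equation}
The right side is integrable in time. Hence $\log(1+\|\theta\|)$ is bounded, and then $\|\dot\theta\|$ is integrable. So $\theta(t)$ converges to a stationary point $\theta_\infty$, and \eqref{eq:lower} gives $\nabla F(T(\theta_\infty))=0$.

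If $F=J_0$ near $T(\theta_\infty)$, then $T(\theta_\infty)=\tK_*$. By \eqref{eq:PL} and $\|\nabla J_0\|\ge2\sigma\|E\|$, we may take $\alpha=1/2$. Then $\dot v\le-c'(v-J_*)$ for large $t$, with $c'>0$. Integrating \eqref{eq:length} gives $\|\theta(t)-\theta_\infty\|=O(\sqrt{v(t)-J_*})$.
\end{proof}

\section{Proof of Theorem \ref{thm:pgf}}\label{app:pgf}
\begin{proof}
1) Let $\theta_0$ be a local minimizer, $\tK=T(\theta_0)$ and $G=\nabla J_0(\tK)$. Nearby points of its fiber are local minimizers too. The polynomial $\theta\mapsto DT_\theta^*G$ thus vanishes on an open subset of this affine fiber, and hence on all of it.

Suppose $G\ne0$. Let $i$ be the smallest index such that $W=(I-L)^{-\top}G$ has $W_i\ne0$ at some point $(L,K)$ of the fiber, and fix such a point. Lemma \ref{lem:T} gives $\rank\cY_i(\tK)<q_i\le p_i$. So there is a nonzero $v\in\mathbb R^{mN}$, supported on the blocks $A_i$, such that $v^\top\tK$ vanishes on the block columns $S_i^c$. Choose $u$ supported on block $i$ with $u^\top W\ne0$. Then
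\[
(L',K')=(L+uv^\top,\;K-uv^\top\tK)
\]
lies in $\cL\times\cK$ and in the same fiber. The matrix $W'=(I-L')^{-\top}G$ satisfies
\[
W'-W=(I-L')^{-\top}v\,u^\top W\ne0 .
\]
Since $(I-L')^{-\top}$ is block upper triangular, the right side is supported on block rows with index below $i$. Both $W$ and $W'$ vanish on those rows by the choice of $i$, a contradiction. Hence $G=0$ and $\tK=\tK_*$.

2) The bound on $\gamma_0$ follows from \eqref{eq:PL}. Apply Lemma \ref{lem:lift} with $F=J_0$ and $\mathcal C=\{J_0\le J(\theta(0))\}\subset\cS^\circ$.

3) Write $\omega=(A,Q,\Sigma)$, which ranges over an open set. We first show that, for fixed $\tK\in\cS$, the derivative $\partial_\omega\nabla J_0(\tK)$ is surjective. Perturb $A$ in a direction $\delta A$, and adjust $Q$ and $\Sigma$ so that $X$ and $Y$ in \eqref{eq:lyap} stay fixed. Then $\nabla J_0$ has derivative $-2B^\top X\,\delta A\,Y$. This can be any matrix, because $B^\top$ is surjective and $X,Y$ are invertible.

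Consider the set of $\omega$ for which $J$ has a second-order stationary point in $T^{-1}(S_0)$. This set is semialgebraic, and we claim it is null. Otherwise it has interior. By semialgebraic choice and $C^1$ cell decomposition \cite{dries}, on some open set we can select such a point $\theta(\omega)$ as a $C^1$ semialgebraic function, with $r=\rank DT_{\theta(\omega)}$ constant. Let $H=\nabla^2J(\theta(\omega))$. Differentiating the stationarity equation gives
\[
H\,D_\omega\theta=-DT_\theta^*\,\partial_\omega\nabla J_0 ,
\]
and the right side has rank $r$.

Since $J$ is constant on $\theta+\ker DT_\theta$ and $H\succeq0$, we have $\ker DT_\theta\subseteq\ker H$. So $H$ factors through $DT_\theta$, and $DT_\theta D_\omega\theta$ has rank at least $r$. Therefore the image $\Lambda\subseteq S_0$ of $\omega\mapsto T(\theta(\omega))$ has dimension at least $r$. Every fiber of $T$ over $\Lambda$ has dimension $\dim(\cL\times\cK)-r$. By the fiber dimension formula \cite{dries}, $T^{-1}(\Lambda)$ has full dimension. This contradicts Lemma \ref{lem:T} 4) and proves the claim.

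For all other $\omega$, each second-order stationary point lies in $\cF^\circ$. There $DT$ is surjective, so the point lies in $\cE_*$. Now suppose that $\|L(t)\|$ does not tend to infinity along a solution of \eqref{eq:pgf}. Since $K=(I-L)T(\theta)$ and $T(\theta(t))$ stays in a compact subset of $\cS$, the solution has an accumulation point in $\cF$. It converges by (G1). By (G2), outside a null set of initial points the limit is second-order stationary, so it lies in $\cE_*\cap\cF^\circ$. Lemma \ref{lem:lift}, applied to a tail of the trajectory, gives the rate.
\end{proof}

\section{Proof of Theorem \ref{thm:trap}}\label{app:trap}
\begin{proof}
Let $r=s+3$. The agents in $\Gamma_1=\{1,\dots,r\}$ and $\Gamma_2=\{r+1,\dots,2r\}$ are \emph{leaders}. They sense every state and have no parents. The other $4r$ agents are \emph{followers}, and they sense every state except $x_1,x_2$. For each $a\in\{1,2\}$ and $j\in\Gamma_a$, with $b=3-a$, there is one follower of type I with parents $\{j\}\cup\Gamma_b$ and one of type II with parents $\Gamma_a\setminus\{j\}$. Thus $q_k=2$ and $p_k\ge s+2$ for every follower $k$.

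Split the rows into leaders and followers, and the columns into $\{1,2\}$ and the rest. Identify $L$ with its follower-by-leader block. Then
\[
K=\begin{bmatrix}U&U'\\0&K'\end{bmatrix},\qquad
T(\theta)=\begin{bmatrix}U&U'\\Z&Z'\end{bmatrix},\qquad Z=LU,\quad Z'=K'+LU'.
\]
Let $U_k$ consist of the rows of $U$ indexed by $A_k$, and let $z_k^\top$ be row $k$ of $Z$. When all $U_k$ have rank two, put
\[
\phi_Z(U)=\min\{\tfrac12\|L\|^2:L\in\cL,\ LU=Z\}=\tfrac12\sum_kz_k^\top(U_k^\top U_k)^{-1}z_k .
\]

\textbf{Step 1: a point where $\phi_Z$ has positive definite Hessian.}
Call $(j,b)$ a \emph{cross entry} of a $2r\times2$ matrix if $j\notin\Gamma_b$. Let $D^\times$ be the part of $D$ on the cross entries. Let $U^\epsilon$ have cross entry $\epsilon j$ in row $j$ and all other entries equal to $1$. For small $\epsilon>0$, every $U^\epsilon_k$ has rank two. Write $e_1,e_2$ for the unit vectors of $\mathbb R^2$.

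For a type I follower attached to $j\in\Gamma_a$, take $z_k=e_a$. The sum of the type I terms is smooth near $U^0$. On $\{U^\times=0\}$ it equals $\frac12\sum_a\sum_{j\in\Gamma_a}U_{ja}^{-2}$. Its Hessian form at $U^0$ is therefore $3\|D\|^2$ when $D^\times=0$, and at least $2\|D\|^2-c\|D^\times\|^2$ for all $D$, with some constant $c$. At $U^\epsilon$ with small $\epsilon$, it is at least $\|D\|^2-c\|D^\times\|^2$.

For a type II follower attached to $j\in\Gamma_a$, let $M=(U_k^\epsilon)^\top U_k^\epsilon$, $w=\sqrt\epsilon\,e_a$ and $z_k=Mw$. The Hessian form of its term at $U=U^\epsilon$ is
\[
\|M^{-1/2}(D_k^\top U_kw+U_k^\top D_kw)\|^2-\|D_kw\|^2\ \ge\ \tfrac12\|M^{-1/2}D_k^\top U_kw\|^2-2\|D_kw\|^2 ,
\]
where we used $\|M^{-1/2}U_k^\top y\|\le\|y\|$. Now $U_kw=\sqrt\epsilon\,\mathbf 1$, $\|M^{-1/2}y\|^2\ge y_b^2/M_{bb}$, and $M_{bb}\le4r^3\epsilon^2$. So the form is at least
\[
\frac1{8r^3\epsilon}\Big(\sum_{l\in\Gamma_a\setminus\{j\}}D_{lb}\Big)^2-2\epsilon\|D\|^2 .
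\]
For $y\in\mathbb R^r$ we have $\sum_j(\sum_{l\ne j}y_l)^2=(r-2)(\sum_ly_l)^2+\|y\|^2$. Adding all terms gives
\[
\nabla^2\phi_Z(U^\epsilon)[D,D]\ge(1-4r\epsilon)\|D\|^2+\Big(\frac1{8r^3\epsilon}-c\Big)\|D^\times\|^2 .
\]
Fix $\epsilon$ so small that this form is positive definite, and call the resulting matrix $Z_0$.

The map $\nabla\phi_{Z_0}$ is a local diffeomorphism at $U^\epsilon$. So we can choose a nearby $U_0$, still with positive definite Hessian, such that every submatrix $g_k$ of $g=-\nabla\phi_{Z_0}(U_0)$ has rank two. Then $U_0$ is a strict local minimizer of $\langle g,U\rangle+\phi_{Z_0}(U)$. These properties persist when $(Z_0,g,U_0)$ is replaced by $(\tau Z_0,\tau g,\tau^{1/3}U_0)$ with $\tau>0$.

\textbf{Step 2: the plants.}
Put $\tK_0=\tau\left[\begin{smallmatrix}0&0\\Z_0&0\end{smallmatrix}\right]$, $G_0=\tau\left[\begin{smallmatrix}g&0\\0&0\end{smallmatrix}\right]$, $A_c=\tK_0-G_0/2$, and
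\[
B=R=I,\quad A=A_c+\tK_0,\quad Q=I-\tK_0^\top\tK_0-A_c^\top A_c,\quad\Sigma=I-A_cA_c^\top .
\]
For small $\tau$ these data are admissible, and $A$ and $A_c$ are Schur stable. At $\tK_0$ we have $X=Y=I$, so $\nabla J_0(\tK_0)=G_0$. As $\tau\to0$, we have $\nabla^2J_0(\tK_0)\to4I$ and $P\to I$. Hence $\tK_*=A/2+o(\tau)$, whose upper left block is $-\tau g/4+o(\tau)$. So \eqref{eq:H} holds and $\nabla^2J_0(\tK_0)\succ0$ for small $\tau$. Fix such a $\tau$ and absorb it into $(Z_0,g,U_0)$.

For all nearby data, \eqref{eq:H} still holds. The implicit function theorem, applied to $J_0$ restricted to $\{U=0\}$, gives a nearby gain with
\[
\tK_0=\begin{bmatrix}0&U_0'\\Z_0&Z_0'\end{bmatrix},\qquad
\nabla J_0(\tK_0)=\begin{bmatrix}g&0\\0&0\end{bmatrix},\qquad\nabla^2J_0(\tK_0)\succ0 .
\]
Here $Z_0\ne0$ and $g\ne0$ are slightly changed, and $U_0',Z_0'$ are small. Keep $U_0$, and let $L_0$ attain $\phi_{Z_0}(U_0)$. There is a closed ball $\mathcal B$ around $U_0$, on which all $U_k$ have rank two, and there are numbers $b_0,b_1$ with
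\begin{equation}\label{eq:gap}
\langle g,U_0\rangle+\tfrac12\|L_0\|^2+\tfrac12\|L_0U_0'\|^2<b_0<b_1<\min_{U\in\partial\mathcal B}\big(\langle g,U\rangle+\phi_{Z_0}(U)\big).
\end{equation}
Indeed, this holds for the unperturbed data, where $U_0'=0$, and it persists by continuity.

Fix such data and set $\bar J=J_0(\tK_0)$. Since $g\ne0$, we have $\bar J>J_*$. With $\Xi=T(\theta)-\tK_0$, write
\[
J-\bar J=\langle g,U\rangle+\Theta(\Xi).
\]
Then $\Theta(0)=0$, $\nabla\Theta(0)=0$, and $\Theta$ is smooth and strongly convex on some ball $\|\Xi\|\le\delta$.

\textbf{Step 3: a trapping region.}
For large $\rho$, let $\mathcal R_\rho=\{\theta:\rho U\in\mathcal B,\ \|\Xi\|\le\delta\}\subset\cF$ and
\[
\cH_0=\rho(J-\bar J)+\frac{\|L\|^2}{2\rho^2}=\rho\,\Theta(\Xi)+\langle g,\rho U\rangle+\tfrac12\|L/\rho\|^2 .
\]
Constants in $O(\cdot)$ below do not depend on $\rho$ or $\theta$. Suppose that
\begin{equation}\label{eq:in}
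\theta\in\mathcal R_\rho,\qquad\cH_0\le b_1 .
\end{equation}
Then $\|\Xi\|=O(\rho^{-1/2})$ and $\|L\|=O(\rho)$. Moreover,
$\frac12\|L/\rho\|^2\ge\phi_Z(\rho U)=\phi_{Z_0}(\rho U)+O(\rho^{-1/2})$. By \eqref{eq:gap}, for large $\rho$,
\begin{equation}\label{eq:int}
\text{\eqref{eq:in} implies}\quad\rho U\notin\partial\mathcal B\ \text{ and }\ \|\Xi\|<\delta .
\end{equation}
Let $\theta_\rho$ be given by $L=\rho L_0$, $U=U_0/\rho$, $U'=U_0'$ and $K'=Z_0'-\rho L_0U_0'$. There $\|\Xi\|=O(1/\rho)$, so $\theta_\rho\in\mathcal R_\rho$ and $\cH_0<b_0$ for large $\rho$.

For $\rho=\lambda^{-1/3}$ we have $\cH_0=\rho(J_\lambda-\bar J)$. By \eqref{eq:int}, the set $\{\theta\in\mathcal R_\rho:\cH_0<b_0\}$ is open and forward invariant under \eqref{eq:pgfl}. It contains $\theta_\rho$, and $J=\bar J+O(1/\rho)$ on it. This proves 2).

\textbf{Step 4: the unregularized flow.}
We now let the region move, with $\rho(t)=(\rho_0^3+3t)^{1/3}$, so that $\dot\rho=\rho^{-2}$. Define
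\[
\mathcal N=\tfrac12\big(\|L\|^2+\|K'-Z_0'\|^2-\|U\|^2\big),\qquad \cH=\rho(J-\bar J)+\rho^{-2}\mathcal N .
\]
The function $\mathcal N$ is modeled on the imbalance that is conserved in linear networks \cite{bah}. On $\mathcal R_\rho$ we have $\cH_0\le\cH+O(\rho^{-4})$. By \eqref{eq:gap}, $\cH<b_0$ at $\theta_\rho$ for large $\rho$.

Let $\xi=\nabla\mathcal N$ and $\zeta=\|\nabla J+\rho^{-3}\xi\|$. Since $\|\xi\|^2-2\mathcal N=2\|U\|^2$, along \eqref{eq:pgf} we get
\[
\dot{\cH}=-\rho\zeta^2+\rho^{-2}\big(J-\bar J+\langle\xi,\nabla J\rangle\big)+2\rho^{-5}\|U\|^2 .
\]
A direct computation gives $DT_\theta\,\xi=\left[\begin{smallmatrix}-U&0\\0&Z'-Z_0'\end{smallmatrix}\right]$. The terms $\langle g,U\rangle$ therefore cancel in the bracket, which equals $\Theta+\langle\nabla\Theta,DT_\theta\xi\rangle=O(\|\Xi\|^2)$. As $\|U\|\le\|\Xi\|$, under \eqref{eq:in} we obtain
\begin{equation}\label{eq:Hdot}
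\dot{\cH}\le-\rho\zeta^2+O(\rho^{-2}\|\Xi\|^2).
\end{equation}

It remains to bound $\Xi$ under \eqref{eq:in}. Let $G_{U'},G_Z,G_{Z'}$ be the corresponding blocks of $\nabla J_0(T(\theta))$. They are also blocks of $\nabla\Theta(\Xi)$. We have
\[
\nabla_{K'}J=G_{Z'},\qquad\nabla_{U'}J=G_{U'}+L^\top G_{Z'},\qquad\nabla_LJ=\Pi_{\cL}\big(G_ZU^\top+G_{Z'}U'^\top\big).
\]
Here $\|L\|=O(\rho)$, $U'$ is bounded, and the singular values of each $\rho U_k$ are bounded below. So all three blocks are $O(\rho\|\nabla J\|)$. The remaining block of $\nabla\Theta$ is $O(\|\Xi\|)$, and the remaining block of $\Xi$ is $U=O(1/\rho)$. Strong convexity gives, with some $c'>0$,
\[
c'\|\Xi\|^2\le\langle\nabla\Theta,\Xi\rangle\le\|\Xi\|\cdot O\big(\rho\|\nabla J\|+\rho^{-1}\big).
\]
Since $K'-Z_0'=(Z'-Z_0')-LU'$, we have $\|\xi\|=O(\rho)$, and so $\|\nabla J\|\le\zeta+O(\rho^{-2})$. Hence $\|\Xi\|=O(\rho\zeta+\rho^{-1})$. For large $\rho_0$, \eqref{eq:Hdot} becomes
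\[
\dot{\cH}\le-\rho\zeta^2+O(\zeta^2+\rho^{-4})\le O(\rho^{-4}),\qquad\text{while}\quad\int_0^\infty\rho^{-4}dt=\frac1{\rho_0}.
\]

Start in the nonempty open set $\{\theta:\rho_0U\in\operatorname{int}\mathcal B,\ \|\Xi\|<\delta,\ \cH<b_0\}$. As long as \eqref{eq:in} holds, $\cH_0\le b_0+O(1/\rho_0)<b_1$. Together with \eqref{eq:int}, this shows that \eqref{eq:in} holds for all $t$. Thus $\Xi\to0$ and $J\to\bar J$. Finally, $\|L\|\ge\|Z\|/\|U\|$ is at least a positive multiple of $\rho(t)$. This proves 1).
\end{proof}

\section{Proofs of Lemma \ref{lem:curv} and Proposition \ref{pro:sosp}}\label{app:curv}
\begin{proof}[Proof of Lemma \ref{lem:curv}]
From $\mathbb E[D_{ab}D_{cd}]=\delta_{ac}C_{bd}$ we get, for fixed matrices $M$ of the appropriate sizes,
\begin{equation}\label{eq:mom}
\mathbb E[D^\top MD]=\tr(M)\,C,\qquad\mathbb E[D^\top MD^\top]=CM^\top .
\end{equation}

1) Let $\eta=|\nabla J_0|_C$. Then $\eta^2=4\tr(EYE^\top)\ge4\sigma\|E\|^2$, so the first inequality follows from \eqref{eq:PL}. Differentiating \eqref{eq:lyap} twice gives
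\[
\nabla^2J_0[D,D]=2\tr\big(D^\top(R+B^\top XB)DY\big)-4\tr\big(D^\top B^\top X'A_cY\big),
\]
where $X'=\sum_{t\ge0}(A_c^\top)^t(D^\top E+E^\top D)A_c^t$. Take expectations, using \eqref{eq:mom} and $YC=I$:
\[
\Delta_CJ_0=2nN\tr(R+B^\top XB)-4\sum_{t\ge0}\Big[\tr(EA_c^{2t+1}B)+\tr(EA_c^tB)\tr(A_c^{t+1})\Big].
\]
The $t$th bracket has absolute value at most $(1+\sqrt{nN})\|B\|\,\|EA_c^t\|\,\|A_c^{t+1}\|$. Since $Y\succeq\sigma\sum_tA_c^t(A_c^\top)^t$ and $J_0\ge\tr(QY)$,
\[
\sum_t\|EA_c^t\|^2\le\frac{\eta^2}{4\sigma},\qquad\sum_t\|A_c^t\|^2\le\frac{J_0}{\sigma\lambda_{\min}(Q)}.
\]
Also $\tr X\le J_0/\sigma$. By the Cauchy--Schwarz inequality, $\Delta_CJ_0\le c(1+J_0+\eta\sqrt{J_0})$ with $c$ depending only on the data. The first inequality bounds $J_0$ by a multiple of $1+\eta^2$, which gives the second after enlarging $c_1$.

2) Fix $i\in\cI$. Write $\cY=\cY_i(\tK)$, $M=\cY^\top\cY$ and $\hat D=\cY_i(D)$. The rows of $\hat D$ are independent, and their covariance $C_i\preceq\sigma^{-1}I$ is a principal submatrix of $C$. The second derivative of $\log\det M$ in the direction $D$ is
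\[
2\tr\big(M^{-1}\hat D^\top(I-\cY M^{-1}\cY^\top)\hat D\big)-2\tr\big(M^{-1}\hat D^\top\cY M^{-1}\hat D^\top\cY\big).
\]
By \eqref{eq:mom} and condition III,
\begin{equation}\label{eq:logdet}
\Delta_C\log\det M=2(p_i-q_i-1)\tr(M^{-1}C_i)\ge0 .
\end{equation}
By concavity of $\log\det$, the second derivative of $\log\det(M+\mu I)$ is at most $2\tr((M+\mu I)^{-1}\hat D^\top\hat D)$. Its expectation is at most $2p_iq_i/(\sigma\mu)$. The $i$th term of $\psi_\mu$ is $\log\det(M+\mu I)-\log\det M$, so summing over $i$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:sosp}]
Write $\psi=\psi_\mu$ and $\eta=|\nabla J_0|_C$ at the given point. Stationarity means $\nabla J_0=-\mu h'(\psi)\nabla\psi$.

Suppose $\psi\ge2$. Then $\eta=\mu|\nabla\psi|_C/\psi$. Since the Hessian is positive semidefinite, Lemma \ref{lem:curv} gives
\[
0\le\Delta_CF_\mu=\Delta_CJ_0+\mu\frac{\Delta_C\psi}{\psi}-\mu\frac{|\nabla\psi|_C^2}{\psi^2}\le c_1(1+\eta^2)+\frac\nu\sigma-\frac{\eta^2}\mu .
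\]
As $c_1\le1/(2\mu)$, it follows that $\eta^2\le2(c_1+\nu/\sigma)\mu$.

Suppose $\psi<2$. Every singular value $s$ of every $\cY_i$ satisfies $1+\mu/s^2<e^2$, so $s^2\ge\mu/7$. The gradient of the $i$th term of $\psi$ with respect to $\cY_i$ has singular values $2\mu/(s(s^2+\mu))\le2/s$. Hence
\[
\eta\le\sigma^{-1/2}\mu\,\max_{[1,2]}|h'|\sum_{i\in\cI}\sqrt{28q_i/\mu}.
\]
In both cases $\eta^2$ is at most a constant times $\mu$. Now use $J_0-J_*\le c_1\eta^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Take $\mu_0\le1/(2c_1)$.

1) The function $F_\mu$ is $C^3$ and locally semianalytic. Each term of $\psi_\mu$ is nonnegative, and $\psi_\mu\to\infty$ as $\tK$ approaches a point of $S_0$. By Lemma \ref{lem:lqr}, the sets $\{F_\mu\le\gamma\}$ are therefore compact subsets of $\cS^\circ$. Since $V_\mu$ is nonincreasing along \eqref{eq:bar}, Lemma \ref{lem:lift} applies.

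2) By (G2) and Lemma \ref{lem:T} 4), for almost every $\theta(0)\in\cF$ the limit $\theta_\infty$ is second-order stationary for $V_\mu$. Let $\tK_\infty=T(\theta_\infty)$. Since $\nabla F_\mu(\tK_\infty)=0$, we have
\[
\nabla^2V_\mu(\theta_\infty)=DT_{\theta_\infty}^*\,\nabla^2F_\mu(\tK_\infty)\,DT_{\theta_\infty}.
\]
The map $DT_{\theta_\infty}$ is surjective, so $\nabla^2F_\mu(\tK_\infty)\succeq0$. Proposition \ref{pro:sosp} gives the bound.

3) Let $d_*=\dist(\tK_*,S_0)>0$, and require in addition
\[
\mu_0\le\frac{d_*^2}{4}\min\Big\{\frac{\sigma\lambda_{\min}(R)}{c_2},\ \frac1{\sum_{i\in\cI}q_i}\Big\}.
\]
For the initial points in 2), inequality \eqref{eq:PL} gives $\|\tK_\infty-\tK_*\|\le d_*/2$. All singular values of each $\cY_i(\tK_\infty)$ are then at least $d_*/2$, so
$\psi_\mu(\tK_\infty)\le4\mu\sum_iq_i/d_*^2<1$. Thus $F_\mu=J_0$ near $\tK_\infty$. The last statement of Lemma \ref{lem:lift} completes the proof.
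\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
\begin{proof}
\textbf{(i) implies (ii).} Each component of the open set $\{J_0<\gamma\}$ contains a local minimizer of $J_0$, by compactness of sublevel sets. This minimizer is $\tK_*$, so the set is connected. The rank-deficient $p_i\times q_i$ matrices form an algebraic set of codimension $p_i-q_i+1\ge2$. Hence $\Omega=\{J_0<\gamma\}\setminus S_0$ is nonempty and connected. By Lemma \ref{lem:T}, the map $T:T^{-1}(\Omega)\to\Omega$ is open and surjective with connected fibers. So $T^{-1}(\Omega)$ is connected. It is dense in $\{J<\gamma\}$, which is therefore connected too.

\textbf{(ii) implies (iii).} The set $\cF$ is connected and $\inf J=J_*$.

\textbf{(iii) implies (i).} Let $\mathcal Z_i(\tK)$ be the submatrix of $\tK$ with block rows $A_i\cup\{i\}$ and block columns $S_i^c$. As in \cite[Theorem 1]{LJW}, every value $\tK$ of $T$ satisfies
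\begin{equation}\label{eq:ker}
\ker\cY_i(\tK)=\ker\mathcal Z_i(\tK),
\end{equation}
because $\tK_i|_{S_i^c}=L_i|_{A_i}\cY_i(\tK)$. Suppose condition III fails at $i\in\cI$. In all examples below, $Q,R,\Sigma$ are identity matrices. Let $B^\circ$ be block diagonal with all blocks equal to $[I_m\ 0]^\top$. For any matrix $H$ and small $\tau>0$, the plant $(A,B)=(2\tau B^\circ H,B^\circ)$ has $0\in\cS$. Also $P\to I$ as $\tau\to0$, so
\begin{equation}\label{eq:small}
\tK_*=\tau H+o(\tau).
\end{equation}

\emph{Case $p_i<q_i$.} Choose $H$ with $\rank\mathcal Z_i(H)>p_i$. By \eqref{eq:ker} and \eqref{eq:small}, for small $\tau$ the gain $\tK_*$ is outside the closure of the image of $T$. Then $\cF\ne\emptyset$, and $\inf_{\cF}J>J_*$ by \eqref{eq:PL}.

\emph{Case $p_i=q_i$.} Let $B$ agree with $B^\circ$ at the agents in $A_i\cup\{i\}$ and vanish at all others. Label each effective input by the state coordinate it drives. Let $\mathsf U$ be the set of coordinates driven by agents in $A_i$, and let $\mathsf V$ be the set of all state coordinates of agents in $S_i^c$. Let $o$ be a coordinate driven by agent $i$, so that $o\notin\mathsf U\cup\mathsf V$.

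Choose a bijection $\pi:\mathsf V\to\mathsf U$ that fixes $\mathsf U\cap\mathsf V$ pointwise. The sets $\{v,\pi v\}$, $v\in\mathsf V$, are disjoint. Put $A_{vv}=2$ for $v\in\mathsf V$ and $A_{v,\pi v}=1$ when $\pi v\ne v$. Set all other entries of $A$ to zero. Each block $\{v,\pi v\}$ is controllable from input $\pi v$, so the data are admissible.

If $\tK=T(\theta)$ and $\det\cY_i(\tK)=0$, then \eqref{eq:ker} gives a nonzero $w$ supported on $\mathsf V$ with $B\tK w=0$. Then $(A-B\tK)w=2w$. Hence $\det\cY_i\circ T$ never vanishes on $\cF$.

The LQR problem decouples over the blocks. With rows ordered by $\pi$, the matrix $\cY_i(\tK_*)$ is therefore diagonal. Its diagonal entries are nonzero, since otherwise $2$ would be a closed-loop eigenvalue.

Now fix $v\in\mathsf V$ and modify $\tK_*$ by reversing the sign of entry $(\pi v,v)$ and setting entry $(\pi v,o)$ to $1$. In the new closed loop, the block on $\{v,\pi v,o\}$ is controllable from input $o$, through the chain $o\to\pi v\to v$ (or $o\to v$ if $\pi v=v$). Choose row $o$ of the gain to stabilize this block. Neither row $o$ nor column $o$ meets $\cY_i$. We have thus obtained a stabilizing gain at which $\det\cY_i$ has the sign opposite to that at $\tK_*$.

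By the first case we may assume condition II. A small perturbation then puts this gain in $\cS^\circ$, so it equals $T(\theta)$ for some $\theta\in\cF$. On the component of $\cF$ containing $\theta$, the sign of $\det\cY_i\circ T$ is constant. So $T$ stays a positive distance from $\tK_*$ there, and \eqref{eq:PL} shows that (iii) fails.

\textbf{The last assertion.} Let $p_i=q_i>0$. Choose $H_0$ with $\rank\cY_i(H_0)=q_i-1$ and $\rank\mathcal Z_i(H_0)=q_i$. Let $\mathcal B$ be an open ball of radius $\delta$ around $H_0$ on which $\mathcal Z_i$ has rank $q_i$. Choose $H_+,H_-\notin S_0$ within distance $\delta/10$ of $H_0$, with $\pm\det\cY_i(H_\pm)>0$. Use the plant in \eqref{eq:small} with $H=H_+$. For small $\tau$ it satisfies \eqref{eq:H}, and $\det\cY_i(\tK_*)>0$. By \eqref{eq:PL},
\[
J_0(\tau H_-)-J_*=2\tau^2\|H_+-H_-\|^2+o(\tau^2)<(0.3\,\tau\delta)^2 .
\]
Again by \eqref{eq:PL}, $T$ maps the set $\mathcal O=\{J<J_*+(0.3\,\tau\delta)^2\}$ into $\tau\mathcal B$. By \eqref{eq:ker}, $\det\cY_i\circ T$ does not vanish on $\mathcal O$. The part of $\mathcal O$ where it is negative is open and contains the nonempty fiber of $\tau H_-$. A continuous path with nonincreasing cost cannot leave this part, and $J$ is bounded away from $J_*$ on it.
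\end{proof}

\begin{thebibliography}{99}\small
\bibitem{LJW} Y. Liu, G. Jing, and L. Wang. Action-dependent policies for multi-agent linear quadratic regulation. arXiv:2611.24056, 2026.
\bibitem{fazel} M. Fazel, R. Ge, S. Kakade, and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. \emph{ICML}, 2018.
\bibitem{bu} J. Bu, A. Mesbahi, M. Fazel, and M. Mesbahi. LQR through the lens of first order methods: discrete-time case. arXiv:1907.08921, 2019.
\bibitem{feng} H. Feng and J. Lavaei. Connectivity properties of the set of stabilizing static decentralized controllers. \emph{SIAM J. Control Optim.}, 58, 2020.
\bibitem{ding} J. Ding, J. Tang, and G. Jing. Action dependency graphs for globally optimal coordinated reinforcement learning. Preprint, 2025.
\bibitem{oliveira} A. C. B. de Oliveira, M. Siami, and E. D. Sontag. Convergence analysis of gradient flow for overparameterized LQR formulations. \emph{Automatica}, 2025.
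\bibitem{sontag} E. D. Sontag. Some remarks on gradient dominance and LQR policy optimization. arXiv:2507.10452, 2025.
\bibitem{zheng} Y. Zheng and Y. Tang. No spurious local minima in full-order linear quadratic Gaussian control. arXiv:2609.32875, 2026.
\bibitem{laurent} T. Laurent and J. von Brecht. Deep linear networks with arbitrary loss: all local minima are global. \emph{ICML}, 2018.
\bibitem{levin} E. Levin, J. Kileel, and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512, 2022.
\bibitem{le} Q.-T. Le, E. Riccietti, and R. Gribonval. Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support. arXiv:2112.00386, 2021.
\bibitem{josz} C. Josz and X. Li. Certifying the absence of spurious local minima at infinity. arXiv:2303.03536, 2023.
\bibitem{kod} D. E. Koditschek and E. Rimon. Robot navigation functions on manifolds with boundary. \emph{Adv. Appl. Math.}, 11:412--442, 1990.
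\bibitem{connolly} C. I. Connolly, J. B. Burns, and R. Weiss. Path planning using Laplace's equation. \emph{ICRA}, 1990.
\bibitem{matsuda} T. Matsuda and F. Komaki. Singular value shrinkage priors for Bayesian prediction. \emph{Biometrika}, 102:843--854, 2015.
\bibitem{bolte} J. Bolte, A. Daniilidis, and A. Lewis. The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. \emph{SIAM J. Optim.}, 17:1205--1223, 2007.
\bibitem{loj} S. \L ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria 1982--1983}, Bologna, 115--117, 1984.
\bibitem{bah} B. Bah, H. Rauhut, U. Terstiege, and M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. \emph{Inf. Inference}, 11:307--353, 2022.
\bibitem{dries} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
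\end{thebibliography}
\end{document}
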